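\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\p}{\mathrm{P}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\bal}{\mathrm{bal}}
\newcommand{\curv}{\mathrm{curv}}
\newcommand{\score}{\mathrm{sc}}
\newcommand{\calE}{\mathcal{E}}

\title{Smooth Scoring Rules with a Variable Number of Winners:
Tractability Beyond Supermodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider approval elections in which the committee may have any size
and each voter scores it through four numbers: the fractions of
candidates that she approves or disapproves and that are elected or
rejected. We assume that the scoring function is smooth and efficiently
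computable, and that it increases at a positive rate whenever a decision
is changed in the voter's favor. To each such rule we attach a real
number, its \emph{index}. If the index is positive, then all winning
committees can be listed in deterministic polynomial time, even when the
score is not supermodular. If the index is negative and the function is
analytic, then finding a winner is $\np$-hard, unless the score is
additive over the members at each committee size. The rules that we leave
unclassified are nowhere dense. Within our class we obtain complete
dichotomies for rules with strictly increasing returns, for analytic
rules with diminishing returns, and for quadratic net-approval rules.
\end{abstract}

\section{Introduction}

We study elections in which approval ballots decide both who sits on a
committee and how large it is. Rules of this kind were examined by
Kilgour~\cite{kil} and by Duddy et al.~\cite{dpz}. Faliszewski, Slinko,
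and Talmon~\cite{fst} determined the complexity of a number of them,
introduced the generalized net-approval rules, and showed that one such
rule is $\np$-hard. Here we ask which property of a scoring function
makes its winners easy to compute. For smooth functions, outside a
nowhere dense set, the answer is the sign of a single number.

\subsection{Why Go Beyond Linear Scores?}

Under Net Approval Voting (NAV), a voter adds a point for each member
that she approves and subtracts one for each other member. Every
candidate is then judged separately. Several lines of work give up this
independence.

\smallskip\noindent\textbf{Nonlinear Net Approval.}\quad
In a generalized net-approval rule~\cite{fst}, a voter with ballot $v$
gives $f(|S\cap v|)-g(|S\cap\overline v|)$ points to a committee $S$. The
same paper suggests adding the terms $f'(|\overline S\cap\overline v|)$
and $-g'(|\overline S\cap v|)$, for two further functions $f'$ and $g'$.
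We measure these four counts as fractions of the candidate set and allow
them to interact.

\smallskip\noindent\textbf{Finding a Consensus Set.}\quad
The four counts form the confusion matrix of $S$ against $v$, so a
winning committee is a set most similar to the ballots. The complexity
of finding one is known for several particular measures. The problem is
easy for the F-measure~\cite{dwch}, but it is $\np$-hard for the Jaccard
measure~\cite{ckpv} and for each fixed rational power greater than one of
the Hamming distance~\cite{chs}.

\smallskip\noindent\textbf{Known Sources of Tractability.}\quad
If the score is additive at each committee size, as for NAV and the
F-measure, then it suffices to sort the candidates. If the score is
supermodular, then it can be maximized in polynomial time~\cite{gls}.
Among Boolean constraint satisfaction problems with finite values,
supermodularity is the only nontrivial source of tractability for
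maximization, unless $\p=\np$~\cite{ccjk}. One might expect elections to
behave similarly. They do not, because each voter's term involves all
the candidates.

\subsection{Our Contribution}

All our results concern \emph{smooth rules}, defined in
Section~\ref{sec:prelim}. Their scoring functions are three times
continuously differentiable, efficiently computable, and strictly
responsive to each decision. Informally, consider a winning committee and
a small group of candidates about which the electorate is indifferent to
first order. The \emph{index} $\gamma$ of the rule is the least possible
second-order effect of electing such a group. We prove the following.
\begin{enumerate}
\item If $\gamma>0$, then all winning committees can be listed in
  deterministic polynomial time (Theorem~\ref{thm:easy}).
\item If $\gamma<0$ and the rule is analytic, then winner determination
  is $\np$-hard, unless the score is additive at each size
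  (Corollary~\ref{cor:negative}). Our reduction also covers some rules
  with $\gamma=0$ (Theorem~\ref{thm:hard}).
\item The algorithm and the reduction together classify an open dense set
  of smooth rules. If $\p\ne\np$, then a rule and all its small
  perturbations are tractable exactly when $\gamma>0$
  (Theorem~\ref{thm:generic}).
\item For several families we obtain complete dichotomies
  (Table~\ref{tab:summary}).
\end{enumerate}

For example, let there be $m$ candidates and consider generalized net
approval with
\[
  f(x)=x+\frac{x^2}{2m},\qquad g(y)=y+\frac{b\,y^2}{m},
\]
where $b>0$ is rational. None of these rules is supermodular, and sorting
applies only to $b=\frac12$. Yet winners can be computed in polynomial
time for every $b<\frac18$. For every $b\ge\frac18$ other than $\frac12$,
the problem is $\np$-hard. The freedom to choose the size is essential:
if the size is prescribed, then the problem is $\np$-hard for all
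$b\ne\frac12$.

Our algorithm builds on the exhaustive sampling of Arora, Karger, and
Karpinski~\cite{akk}, and on the approach of Karpinski and
Schudy~\cite{ks}, who fix the clear-cut variables and treat the remaining
ones at a smaller scale. Those works give approximation schemes. Bilu et
al.~\cite{bdls} use sampling to solve dense instances of
\textsc{Max Cut} exactly, under a promise of stability. We need no
promise on the election. A positive index forces every winning committee
to have few borderline candidates, at all scales at once.

We do not classify all rules of index zero. Nor do we treat threshold
rules, or net-approval rules with arbitrary fixed functions of the
absolute counts, as these are not smooth rules in our sense.

\section{Preliminaries}\label{sec:prelim}

An election has a set $C$ of $m$ candidates and $n$ voters with ballots
$v_1,\dots,v_n\subseteq C$. Any subset of $C$ is a committee. The
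\emph{state} of a voter with ballot $v$ at a committee $S$ is
\[
  \tfrac1m\bigl(|S\cap v|,\ |S\cap\overline v|,\
  |\overline S\cap v|,\ |\overline S\cap\overline v|\bigr).
\]
It lies in the simplex
$Z=\{z\in\mathbb R^4_{\ge0}: z_1+z_2+z_3+z_4=1\}$, and we call $z_1+z_2$
its \emph{size}. Electing a further group of candidates, of whom the
voter approves a fraction $p$, moves her state in the direction
\[
  e(p)=(p,\ 1-p,\ -p,\ p-1).
\]
For a function $h$, we write $D(z,p)$ and $Q(z,p)$ for its first and
second derivatives at $z$ in this direction. Note that $D$ is affine
in~$p$.

\begin{description}
\item[Smooth Rules.] A smooth rule is given by a function $h$ such that
  (a)~$h$ is three times continuously differentiable in a neighborhood of
  $Z$, (b)~its values at rational points of $Z$ are rational and
  computable in polynomial time, and (c)~$D(z,1)>0>D(z,0)$ for all
  $z\in Z$. The score of a committee is the sum of $h$ over the voters'
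  states, and the winners are the committees of maximum score.
\end{description}

For instance, NAV is given by $h=z_1-z_2$. By compactness, there is a
$\lambda>0$ such that $D(z,1)\ge\lambda$ and $D(z,0)\le-\lambda$ on $Z$.
A rule is \emph{analytic} if $h$ is real-analytic near $Z$, as are
rational functions without poles on $Z$. The rule is always fixed, and
constants in $O(\cdot)$ may depend on it.

\emph{Winner determination} is the task of finding a winning committee.
We call it $\np$-hard if an $\np$-hard problem can be solved in
polynomial time with one call to it. We reduce from \textsc{Max Cut},
which is $\np$-hard on cubic graphs~\cite{yan}.

\section{Affine and Supermodular Rules}

We first express the two familiar tractable cases in our notation. With
$\nabla^2h$ denoting the Hessian form at $z$, put
\[
  \alpha=\nabla^2h(e(1),e(1)),\quad
  \beta=\nabla^2h(e(1),e(0)),\quad
  \delta=\nabla^2h(e(0),e(0)).
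\]
Let $\kappa=\alpha-2\beta+\delta$. This is the second derivative in the
direction $e(1)-e(0)$, in which disapproved members are swapped for
approved ones. We have
\begin{equation}\label{eq:Q}
  Q(z,p)=p\,\alpha(z)+(1-p)\,\delta(z)-p(1-p)\,\kappa(z).
\end{equation}

\begin{description}
\item[Affine Rules.] These are the smooth rules with $\kappa=0$ on $Z$.
\item[Supermodular Rules.] These are the smooth rules with
  $\alpha,\beta,\delta\ge0$ on $Z$.
\end{description}

\begin{proposition}\label{prop:known}
For affine and for supermodular rules, a winning committee can be found
in polynomial time. For affine rules, so can a best committee of any
prescribed size.
\end{proposition}
\begin{proof}
If $\kappa=0$ and $|S|$ is fixed, then each voter's score is an affine
function of $|S\cap v_i|$. The total score is then a constant plus a sum
of weights of the members, so we sort the candidates for each size.
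If $\alpha,\beta,\delta\ge0$, then each mixed second difference of a
voter's score is an integral of a nonnegative function. Thus the score is
supermodular and can be maximized in polynomial time~\cite{gls}.
\end{proof}

\section{The Index of a Rule}

Consider a committee that contains a fraction $k$ of the candidates,
together with a small distinguished group of candidates. A voter has
\emph{type} $(s,r,p)$ if she approves a fraction $s$ of the members, $r$
of the nonmembers, and $p$ of the group. Her state is
\[
  z=\bigl(ks,\ k(1-s),\ (1-k)r,\ (1-k)(1-r)\bigr).
\]
A \emph{configuration} is a pair $(k,\mu)$, where $k\in[0,1]$ is its size
and $\mu$ is a probability measure on the cube $[0,1]^3$ of types. Its
\emph{balance} and \emph{curvature} are
\[
  \bal=\int D(z,p)\,d\mu,\qquad \curv=\int Q(z,p)\,d\mu.
\]
For $0\le u\le k$ and $0\le w\le1-k$, the gain from removing a mass $u$
of random members and adding a mass $w$ of random nonmembers is
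\[
  G(u,w)=\int\bigl[h\bigl(z-u\,e(s)+w\,e(r)\bigr)-h(z)\bigr]\,d\mu .
\]

\begin{definition}
A configuration is \emph{$\varepsilon$-critical} if
$|\bal|\le\varepsilon$ and $G(u,w)\le\varepsilon(u+w)$ for all $u$ and
$w$. It is \emph{critical} if this holds with $\varepsilon=0$. The
\emph{index} $\gamma$ of the rule is the minimum curvature of a critical
configuration.
\end{definition}

Lemma~\ref{lem:repair} below shows that critical configurations exist.
The minimum is attained, because the configurations form a compact set
under weak convergence, the critical ones form a closed subset, and the
curvature is continuous.

We call a voter \emph{loyal} if she has $s=1$ and $r=0$.

\begin{lemma}\label{lem:repair}
An $\varepsilon$-critical configuration can be made critical by adding
loyal voters with $p\in\{0,1\}$, of total weight $\varepsilon/\lambda$,
and normalizing. This changes the curvature by $O(\varepsilon)$. In
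particular, the original curvature is at least $\gamma-O(\varepsilon)$.
\end{lemma}
\begin{proof}
A loyal voter loses at least $\lambda(u+w)$ under the deviation $(u,w)$,
so the new voters make $G$ nonpositive. They contribute at least
$\varepsilon$ to the balance if all of them have $p=1$, and at most
$-\varepsilon$ if all have $p=0$. Hence some split makes the balance
zero. The claim about curvature holds because $Q$ is bounded.
\end{proof}

We refer to this operation as \emph{repairing} the configuration.

\begin{lemma}\label{lem:round}
Let $(k,\mu)$ be critical, let $P$ be a positive integer, and let
$k'\in[0,1]$ satisfy $|k'-k|\le1/P$. By moving each pair $(z,p)$ by
$O(P^{-1/2})$, one obtains an $O(P^{-1/2})$-critical configuration of
size $k'$ in which all of $s,r,p$ are multiples of $1/P$.
\end{lemma}
\begin{proof}
Put $\theta=P^{-1/2}$. If $k<\theta$, set every $s$ to $1$, and if
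$k>1-\theta$, set every $r$ to $0$. Then round the types and replace $k$
by $k'$. Each pair $(z,p)$ moves by $O(\theta)$, so the new balance is
$O(\theta)$.

Let $G'$ be the new gain function and consider a deviation $(u,w)$. If
$k<\theta$, then removing members hurts everyone, so we may assume that
$u=0$. Likewise, if $k>1-\theta$, then we may assume that $w=0$. Now
$(u,w)/(1+\theta)$ is an admissible deviation for $(k,\mu)$. We compare
the two gains using the identity
\[
  G(u,w)=\int\!\!\int_0^1\bigl[wD(z_t,r)-uD(z_t,s)\bigr]\,dt\,d\mu,
  \qquad z_t=z-tu\,e(s)+tw\,e(r).
\]
Since $D$ is Lipschitz, they differ by $O(\theta)(u+w)$. The old gain is
nonpositive, so $G'(u,w)\le O(\theta)(u+w)$.
\end{proof}

Although the index is defined through measures, it is effectively the
value of a family of linear programs.

\begin{proposition}\label{prop:lp}
The index of a fixed smooth rule can be approximated to within
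$O(\varepsilon)$ in time polynomial in $1/\varepsilon$.
\end{proposition}
\begin{proof}
Take $P=\lceil\varepsilon^{-3}\rceil$ and restrict $k,s,r,p,u,w$ to
multiples of $1/P$. For each $k$, minimizing the curvature subject to
$\varepsilon$-criticality is a linear program in the weights of the
types. Its coefficients can be approximated as closely as needed by
difference quotients at nearby interior points of $Z$. By
Lemma~\ref{lem:round}, the least of the optima is at most
$\gamma+O(\varepsilon)$.

Conversely, $G$ differs from its bilinear interpolation on the grid by
$O((u+w)/P)$, as the difference has gradient $O(1/P)$ and vanishes at the
origin. Thus each feasible solution is $O(\varepsilon)$-critical. By
Lemma~\ref{lem:repair}, its curvature is at least
$\gamma-O(\varepsilon)$.
\end{proof}

\section{Rules with Positive Index}

\begin{theorem}\label{thm:easy}
For each smooth rule with $\gamma>0$, there is a deterministic
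polynomial-time algorithm that lists all the winning committees. Their
number is bounded by a polynomial in $m$.
\end{theorem}

The proof rests on two lemmas. We identify committees with their
indicator vectors and extend the voters' states $z^{(i)}$ affinely to
fractional committees $y\in[0,1]^C$. Put
\[
  F(y)=\frac{m^2}{n}\sum_{i=1}^n h\bigl(z^{(i)}(y)\bigr),\qquad
  \|y\|=\frac1n\sum_{i=1}^n
  \Bigl(\Bigl|\sum_{c\in v_i}y_c\Bigr|+
        \Bigl|\sum_{c\notin v_i}y_c\Bigr|\Bigr),
\]
and let $F_c=\partial F/\partial y_c$. Fix an integer $L\ge1$ that bounds
$|\alpha|$, $|\beta|$, and $|\delta|$ on $Z$. For every candidate $c$ we
then have
\begin{equation}\label{eq:lip}
  |F_c(y)-F_c(y')|\le L\,\|y-y'\|.
\end{equation}
Adding or removing one candidate cannot improve a winning committee $S$,
so \eqref{eq:lip} gives
\begin{equation}\label{eq:sign}
  F_c(S)>L\ \Rightarrow\ c\in S,\qquad
  F_c(S)<-L\ \Rightarrow\ c\notin S .
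\end{equation}
The first lemma says that few candidates are close to the borderline.

\begin{lemma}\label{lem:margin}
If $\gamma>0$, then there is a constant $K$ such that, for every
election, every winning committee $S$, and every $t\ge1$, at most $Kt$
candidates satisfy $|F_c(S)|\le t$.
\end{lemma}
\begin{proof}
Suppose that $T$ consists of $\lfloor4t/\gamma\rfloor+1$ such candidates,
all inside $S$ or all outside $S$. Form the configuration of size
$k=|S|/m$ in which each voter has weight $1/n$ and has as her type her
approval rates in $S$, $\overline S$, and $T$. (A rate in an empty set is
arbitrary.) Its balance is $\sum_{c\in T}F_c(S)/(m|T|)$, which is at most
$t/m$ in absolute value.

Given $(u,w)$, remove each member with probability $u/k$ and add each
nonmember with probability $w/(1-k)$, all independently. A voter's new
state has mean $z-u\,e(s)+w\,e(r)$ and total variance $O((u+w)/m)$. By
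Taylor's theorem, the expected change of the average score is
$G(u,w)+O((u+w)/m)$. This change is nonpositive because $S$ wins. Hence
the configuration is $O(t/m)$-critical, and by Lemma~\ref{lem:repair} its
curvature is at least $\gamma-O(t/m)$.

Reversing the decisions on $T$ moves each state by $\pm|T|e(p)/m$, so
\[
  F(S\triangle T)-F(S)\ \ge\
  -t|T|+\frac{|T|^2}{2}\Bigl(\gamma-O\Bigl(\frac{t+|T|}{m}\Bigr)\Bigr).
\]
As $|T|=O(t)$, there is a constant $c_1>0$ such that the error term is at
most $\gamma/2$ whenever $t\le c_1m$. The right-hand side is then
positive, a contradiction. Thus for $t\le c_1m$ there are at most
$8t/\gamma$ borderline candidates. For $t>c_1m$ there are at most
$m<t/c_1$ of them.
\end{proof}

For disjoint $A,U\subseteq C$, let the \emph{box} $[A,U]$ consist of the
fractional committees that equal $1$ on $A$ and $0$ outside $A\cup U$.
Its \emph{width} is $|U|$. The second lemma says that a box has a small
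net. It combines Maurey's empirical method (see~\cite{pis}) with a
packing argument in the style of Dudley~\cite{dud}.

\begin{lemma}\label{lem:net}
Fix a rational $\varepsilon>0$ and let $\ell=\lceil6/\varepsilon\rceil^2$.
In polynomial time one can find at most $2^{\ell+1}$ points of $[A,U]$
such that each point of $[A,U]$ is within $\|\cdot\|$-distance
$\varepsilon|U|$ of one of them.
\end{lemma}
\begin{proof}
Assume that $U\ne\emptyset$ and put $\rho=|U|/\sqrt\ell$. Draw
$c_1,\dots,c_\ell$ from $U$ and $\xi_1,\dots,\xi_\ell$ from $[0,1]$,
uniformly and independently. Estimate $y\in[A,U]$ by
\[
  \hat y=\mathbf 1_A+\frac{|U|}{\ell}
  \sum_{j:\ \xi_j<y_{c_j}}\mathbf 1_{\{c_j\}} .
\]
Each inner sum in $\|\hat y-y\|$ has mean zero and standard deviation at
most $\rho/2$. Therefore $\mathbb E\|\hat y-y\|\le\rho$.

There are at most $(|U|+1)^\ell$ possible estimates. For each of them, we
find a nearest point of $[A,U]$ by linear programming. Every $y\in[A,U]$
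is within $2\rho$ of one of the points found. Among these points we
greedily choose a maximal set $\mathcal N$ with pairwise distances above
$4\rho$. Every $y$ is then within $6\rho\le\varepsilon|U|$ of
$\mathcal N$.

By Markov's inequality, some draw estimates at least half of the points
of $\mathcal N$ to within $2\rho$. These points have distinct estimates,
and a single draw allows at most $2^\ell$ estimates. Hence
$|\mathcal N|\le2^{\ell+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
Take $K$ to be an integer and put $\varepsilon=1/(8KL)$. We maintain a
number $\tau$ and a list of boxes of width at most $\tau$ that together
contain all the winning committees. We start with $\tau=m$ and the box
$[\emptyset,C]$.

While $\tau\ge16KL$, we perform the following round. Let
$t=L\varepsilon\tau+2L$. For each box on the list and each point $y$ of
its net from Lemma~\ref{lem:net}, we compute the numbers
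\[
  d_c=F(y\text{ with }y_c=1)-F(y\text{ with }y_c=0),\qquad c\in C,
\]
and form the sets $A'=\{c:d_c>t\}$ and $U'=\{c:|d_c|\le t\}$. The new
list consists of those boxes $[A',U']$ whose width is at most $\tau/2$.
Then we halve $\tau$.

To see that no winner $S$ is lost, take a net point $y$ with
$\|y-S\|\le\varepsilon\tau$. By~\eqref{eq:lip}, for every $c$ we have
\[
  |d_c-F_c(S)|\le L+L\varepsilon\tau=t-L .
\]
Thus \eqref{eq:sign} yields $A'\subseteq S\subseteq A'\cup U'$. Each
$c\in U'$ has $|F_c(S)|\le2t$, so Lemma~\ref{lem:margin} gives
\[
  |U'|\le2Kt=\tau/4+4KL\le\tau/2 .
\]

There are at most $\log_2m$ rounds, and each multiplies the number of
boxes by at most $2^{\ell+1}$. We end with at most $m^{\ell+1}$ boxes of
constant width. We evaluate all the committees in them and output the
best ones.
\end{proof}

\section{Rules with Nonpositive Index}

We call a type \emph{flexible} if $0<p<1$ and $\kappa(z)\ne0$. The
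approvals of flexible voters can be correlated so as to encode a graph.

\begin{theorem}\label{thm:hard}
If a smooth rule has a critical configuration with $\curv\le0$ in which
the flexible types have positive weight, then its winner determination
is $\np$-hard.
\end{theorem}
\begin{proof}
There are a sign $\varsigma$, a rational $c_0>0$, and an open rectangular
set $B$ of pairs $(z,p)$, with rational corners, such that $B$ has weight
above $2c_0$ and, on its intersection with $Z\times[0,1]$, we have
$c_0\le p\le1-c_0$ and $\varsigma\kappa(z)\ge c_0$. These objects are
built into the reduction.

Given a cubic graph, let $(X,\calE)$ consist of two disjoint copies of
it. This graph has a maximum cut whose sides are of equal size. Let
$N=|X|$, which we assume to be large. Choose a prime
$P\in[N^{12},2N^{12}]$ and put
\[
  m=P+N,\qquad \varepsilon=N^{-5},\qquad \eta=N^{-4}.
\]

\emph{The types.} By Lemma~\ref{lem:round}, some configuration on the
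grid of step $1/P$ is $O(N^{-6})$-critical, has curvature at most
$O(N^{-6})$, and gives $B$ weight at least $2c_0$. This leaves enough
slack to approximate coefficients and round weights in the linear
programs of Proposition~\ref{prop:lp}, with an added constraint on the
weight of $B$. So in polynomial time we find a grid configuration
$(k,\nu)$, whose weights are multiples of $P^{-5}$, such that
\[
  |\bal|\le\varepsilon,\qquad \curv\le\varepsilon,\qquad \nu(B)\ge c_0,
\]
and $G(u,w)\le\varepsilon(u+w)$ at all grid points.

\emph{The election.} The candidates are the vertices in $X$ and the
elements of $\mathbb F_P$. We split the latter into sets $I$ and $J$ of
sizes $kP$ and $(1-k)P$. There are two kinds of voters.
\begin{enumerate}
\item The \emph{regular voters} have total weight one and are distributed
  as follows. Draw a type $(s,r,p)$ from $\nu$. For uniform
  $\xi,\zeta\in\mathbb F_P$, approve $c\in I$ if
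  $(\xi+\zeta c)\bmod P<sP$, and approve $c\in J$ if
  $(\xi+\zeta c)\bmod P<rP$. These approvals are pairwise independent.

  Independently, choose a uniform edge. Approve each of its endpoints
  with probability $p$, so that the two approvals have covariance
  $\chi$. Here $\chi=-\varsigma c_0^2$ for the types in $B$, and $\chi=0$
  for the others; the bounds on $p$ make this possible. With fresh
  randomness, approve the remaining vertices pairwise independently with
  probability $p$, in the same way as above.
\item The \emph{anchor voters} have total weight $\eta$. A weight
  $\eta_1$ of them approves $I\cup X$ and the rest approves $I$. We choose
  $\eta_1\in[0,\eta]$, among the multiples of $N^{-24}$, so that the
  scores of the committees $I$ and $I\cup X$ are as close as possible.
\end{enumerate}
All the weights have a common denominator polynomial in $N$, so we can
realize them with polynomially many ordinary voters. We write $\score$
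for the weighted score and $\pi_c$ for the indicator that a voter
approves $c$.

\emph{Every winner contains $I$ and avoids $J$.} Suppose that $S$ omits
$uP$ candidates of $I$ and includes $wP$ candidates of $J$. Pass from
$I\cup(S\cap X)$ to $S$ one candidate at a time. At an intermediate
committee with parameters $(u',w')$, pairwise independence shows that the
state of a regular voter is at expected distance
$O(P^{-1/2}+N/P)=O(\varepsilon)$ from $z-u'e(s)+w'e(r)$. Reversing the
decision on $c$ changes her score by
$\pm D(\text{her state},\pi_c)/m+O(m^{-2})$. Since $D$ is Lipschitz, and
affine in its second argument, the average of this change is within
$O(\varepsilon/P)$ of the corresponding increment of $G$. Thus the
regular voters gain at most $O(\varepsilon)(u+w)$ in total. The anchor
voters lose at least $\eta\lambda(u+w)P/m$, which is larger if $u+w>0$.

\emph{The choice within $X$.} Consider a committee $I\cup Y$ with
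$Y\subseteq X$. Let $\sigma_c=1$ for $c\in Y$, let $\sigma_c=-1$ for
$c\in X\setminus Y$, and put $M=\sum_{c\in X}\sigma_c$. A voter's state is
\[
  z^\circ+\frac1{2m}\sum_{c\in X}\sigma_c\,e(\pi_c),
\]
where $z^\circ$ is her state at the fractional committee
$\mathbf 1_I+\frac12\mathbf 1_X$. We expand $h$ at $z^\circ$ to second
order, with remainder $O(N^3/m^3)$.

Fix a regular type. The first-order coefficient of $\sigma_c$ is
$\mathbb E\,D(z^\circ,\pi_c)/(2m)$. Let $|\pi|$ be the number of approved
vertices. Then $z^\circ=z^\bullet+\frac{|\pi|}{2m}(1,-1,1,-1)$, where
$z^\bullet$ is independent of the ballot on $X$. Expanding $D$ at
$z^\bullet$ shows that, up to $O(N^2/m^2)$, the expectation
$\mathbb E\,D(z^\circ,\pi_c)$ depends on $c$ only through
\[
  \mathbb E\,\pi_c=p\qquad\text{and}\qquad
  \mathbb E\,\pi_c|\pi|=p+(N-1)p^2+3\chi/|\calE| .
\]
Both values are the same for all the vertices.

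In the second-order term, we replace the Hessian at $z^\circ$ by that at
the state $z$ of the type, at a cost of $O(\varepsilon N^2/m^2)$. Since
$e(\pi_c)=e(p)+(\pi_c-p)(e(1)-e(0))$, the expectation of this term is
\[
  \frac1{8m^2}\Bigl(Q(z,p)M^2+\kappa(z)Np(1-p)
  +\frac{2\kappa(z)\chi}{|\calE|}
  \sum_{cd\in\calE}\sigma_c\sigma_d\Bigr).
\]
The anchor voters contribute a constant, a multiple of $M$, and
$O(\eta N^2/m^2)$. Altogether,
\begin{equation}\label{eq:cut}
  8m^2\,\score(I\cup Y)=\text{const}+\Lambda M+\curv\cdot M^2
  -\Theta\sum_{cd\in\calE}\sigma_c\sigma_d+O(N^{-2}),
\end{equation}
where $\Lambda$ and $\Theta$ do not depend on $Y$, and
$\Theta\ge2c_0^4/|\calE|=\Omega(1/N)$.

The regular voters contribute $\bal+O(\varepsilon)=O(\varepsilon)$ to
$\Lambda/(4m)$. The contribution of the anchor voters is affine in
$\eta_1$, and it runs from at most $-\lambda\eta$ to at least
$\lambda\eta$. Hence some allowed $\eta_1$ gives $\Lambda=O(N^{-12})$.
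By~\eqref{eq:cut},
\[
  8m^2\bigl(\score(I\cup X)-\score(I)\bigr)=2\Lambda N+O(N^{-2}),
\]
so our choice of $\eta_1$ ensures that $\Lambda N=O(N^{-2})$. Thus the
term $\Lambda M$ is absorbed by the error. The term $\curv\cdot M^2$ is
at most $N^{-3}$ and vanishes when $|Y|=N/2$. Finally, each additional
cut edge raises the right-hand side of~\eqref{eq:cut} by
$2\Theta=\Omega(1/N)$. So a maximum cut with equal sides beats every cut
that is not maximum, and each winning committee yields a maximum cut.
\end{proof}

We say that a rule is \emph{curved at size $k$} if $\kappa(z)\ne0$ for
some state $z$ of size~$k$.

\begin{corollary}\label{cor:negative}
If a smooth rule has a critical configuration of negative curvature and
is curved at the size of this configuration, then its winner
determination is $\np$-hard. This applies to every analytic rule with
$\gamma<0$ that is not affine.
\end{corollary}
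\begin{proof}
Add a small weight of a type with $\kappa(z)\ne0$ and $p=\frac12$, and
repair. The curvature stays negative, so Theorem~\ref{thm:hard} applies.
If the rule is analytic and not affine, then $\kappa$ does not vanish on
any nonempty open subset of $Z$. The rule is thus curved at a dense set
of sizes. By Lemmas~\ref{lem:round} and~\ref{lem:repair}, a critical
configuration of negative curvature can be moved to such a size.
\end{proof}

The same construction shows that prescribing the size removes all
tractability beyond sorting.

\begin{corollary}\label{cor:fixed}
For each smooth rule that is not affine, it is $\np$-hard to find a best
committee of a size given in the input.
\end{corollary}
\begin{proof}
Repair a configuration that consists of one flexible type. Apply the
construction of Theorem~\ref{thm:hard} without the bound on curvature,
and prescribe the size $|I|+N/2$. By~\eqref{eq:cut}, all the committees
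$I\cup Y$ have scores within $O(N^2/m^2)$ of each other, whereas
misplacing a candidate of $I\cup J$ costs $\Omega(\eta/P)$. So a best
committee has the form $I\cup Y$ with $M=0$, and it yields a maximum cut.
\end{proof}

We now show that the algorithm and the reduction leave little between
them. We measure the distance between two smooth rules by the largest
difference, on $Z$, of their values and their first and second
derivatives.

\begin{theorem}\label{thm:generic}
The smooth rules with $\gamma>0$ form an open set. Every other smooth
rule lies in the closure of an open set of rules with $\np$-hard winner
determination. Consequently, if $\p\ne\np$, then $\gamma>0$ if and only
if all sufficiently close smooth rules have polynomial-time winner
determination.
\end{theorem}
\begin{proof}
Suppose that rules of nonpositive index converge to $h$. By compactness,
a subsequence of their minimizing configurations converges. The limit is
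critical for $h$ and has nonpositive curvature. This proves the first
claim.

Now let $(k,\mu)$ be critical for $h$, with $\curv\le0$. For a small
$\theta>0$, put $h_1=h-\theta(z_1+z_2-k)^2$. For $h_1$ the configuration
is still critical, and its curvature is at most $-2\theta$. For a rule at
distance $\rho$ from $h_1$ it is $O(\rho)$-critical. So, by
Lemma~\ref{lem:repair}, every rule close enough to $h_1$ has a critical
configuration of size $k$ with negative curvature. Those of these rules
that are curved at size $k$ form an open set, and they are $\np$-hard by
Corollary~\ref{cor:negative}. This set contains rules arbitrarily close
to $h_1$: replace $\theta$ and $k$ by nearby rationals and, if needed,
add a small rational multiple of $z_1^2$. Letting $\theta\to0$ completes
the proof.
\end{proof}

\section{Quadratic Net Approval and Other Families}

For several families our results leave no case open. We begin with the
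normalized form of generalized net approval from the introduction.

\begin{description}
\item[Quadratic NAV.] Fix rationals $a,b>-\frac12$. A voter who approves
  $x$ members of a committee and disapproves $y$ of them gives it
  $x+ax^2/m-y-by^2/m$ points.
\end{description}

\begin{theorem}\label{thm:nav}
Winner determination for Quadratic NAV is solvable in polynomial time if
$a=b$ or $b<a/(1+2a)^2$, and it is $\np$-hard otherwise.
\end{theorem}
\begin{proof}
This is the smooth rule $h=z_1+az_1^2-z_2-bz_2^2$. It has
$\kappa=2(a-b)$ and
\begin{align*}
  D(z,p)&=p(1+2az_1)-(1-p)(1+2bz_2),\\
  Q(z,p)&=2ap^2-2b(1-p)^2 .
\end{align*}
If $a=b$, then the rule is affine.

Suppose that $b<a/(1+2a)^2$. Then $b<a$, so $Q$ is convex in $p$. Take a
critical configuration and let $\bar p$ be its mean value of $p$. As the
balance is zero, we have $0<\bar p<1$. Put $\rho=\bar p/(1-\bar p)$.
Jensen's inequality gives
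\[
  \curv\ge2(1-\bar p)^2(a\rho^2-b).
\]
If $a\ge0>b$, then this is positive. If $a,b\ge0$, then zero balance
implies $\rho\ge1/(1+2a)$, and if $a,b<0$, then it implies
$\rho\le1/(1+2a)$. In both of these cases $a\rho^2\ge a/(1+2a)^2>b$. As
the minimum defining the index is attained, $\gamma>0$ and
Theorem~\ref{thm:easy} applies.

Otherwise, take $k=1$ and a single loyal type with $p=1/(2+2a)$. This
configuration is critical, its type is flexible, and its curvature is
$2(1-p)^2\bigl(a/(1+2a)^2-b\bigr)\le0$. Theorem~\ref{thm:hard} applies.
\end{proof}

The next two families are defined by how the value of a member depends on
the number of members of the same kind. The third depends only on the
Hamming distance between the committee and the ballot.

\begin{description}
\item[Increasing Returns.] These are the smooth rules with
  $\alpha,\delta>0$ on $Z$.
\item[Diminishing Returns.] These are the smooth rules with
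  $\alpha,\delta\le0$ on $Z$.
\item[Agreement Rules.] These are the smooth rules of the form
  $h=\psi(z_1+z_4)$.
\end{description}

\begin{theorem}\label{thm:families}
In each of the following families, winner determination is solvable in
polynomial time under the stated condition and is $\np$-hard otherwise.
\begin{enumerate}
\item Rules with increasing returns: $\gamma>0$.
\item Analytic rules with diminishing returns: the rule is affine or
  supermodular.
\item Agreement rules: $\psi$ is affine on $[0,1]$.
\end{enumerate}
\end{theorem}
\begin{proof}
The algorithms come from Theorem~\ref{thm:easy} and
Proposition~\ref{prop:known}.

For the first family, let $\gamma\le0$. A minimizing configuration gives
positive weight to the types with $Q(z,p)\le0$. By~\eqref{eq:Q}, these
types have $0<p<1$ and $\kappa(z)>0$, so Theorem~\ref{thm:hard} applies.

For the second family, suppose that the rule is neither affine nor
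supermodular. At some state, one of $\alpha$, $\beta$, $\delta$ is
negative. If $\alpha<0$ or $\delta<0$ there, then $Q<0$ for $p=1$ or
$p=0$. Otherwise $\alpha=\delta=0>\beta$, and $Q<0$ for $p=\frac12$.
Repair the configuration that consists of this one type. The added voters
have $p\in\{0,1\}$ and hence $Q\le0$. Thus $\gamma<0$, and
Corollary~\ref{cor:negative} applies.

For the third family, we have $D(z,\frac12)=Q(z,\frac12)=0$ and
$\kappa=4\psi''(z_1+z_4)$. Choose $x\in[0,1]$ with $\psi''(x)\ne0$. Take
$k=\frac12$ and the flexible type $(x,1-x,\frac12)$, and add enough loyal
voters with $p=\frac12$ to make $G$ nonpositive. The result is critical
and has curvature zero, so Theorem~\ref{thm:hard} applies.
\end{proof}

\begin{table}[t]
\centering
\begin{tabular}{l|l}
\toprule
family of smooth rules & polynomial-time cases\\
\midrule
Quadratic NAV & $a=b$ or $b<a/(1+2a)^2$\\
increasing returns & $\gamma>0$\\
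diminishing returns, analytic & affine or supermodular\\
agreement rules & $\psi$ affine\\
all, with the size given in the input & affine\\
\bottomrule
\end{tabular}
\caption{\label{tab:summary}Complete dichotomies. In each row, all the
remaining rules are $\np$-hard.}
\end{table}

\section{Conclusion and Further Research}

We have shown that, outside a nowhere dense set, the sign of the index
determines whether a smooth rule with a variable number of winners is
tractable or $\np$-hard. The tractable side contains open sets of rules
that are neither affine nor supermodular, and these rules become hard
once the committee size is prescribed.

The main open problem is to finish the classification at index zero. This
boundary contains easy rules, such as NAV, as well as hard ones, such as
Quadratic NAV with $a=\frac12$ and $b=\frac18$. The degree of the
polynomial in Theorem~\ref{thm:easy} grows as the index approaches zero,
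and we have not tried to make the algorithm practical. It would also be
interesting to extend the index to nonsmooth scoring functions and to
rules that partition the candidates into more than two groups.

\end{document}
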